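# Projection-based Inference under Misspecification and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct confidence intervals for a coefficient of an $s$-sparse best linear predictor in high dimensions. No linear model is assumed, the precision matrix may be dense, and the one-dimensional marginals of the design need only $q>2$ moments. The projection direction comes from one pass of exponential weighting, which balances the covariates in the population instead of the sample. For $q\ge4$, the estimator is asymptotically normal when $s\log p=o(\sqrt n)$, the condition known for sub-gaussian linear models. For $2<q<4$, the condition becomes $s\log p=o(n^{(2q-4)/(3q-4)})$. If the conditional mean is linear, the threshold $\sqrt n$ is recovered for every $q>2$. Matching lower bounds show that these conditions are necessary when $s\le p^\gamma$ for some $\gamma<1/2$.

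**Keywords:** Confidence interval, Debiased Lasso, Heavy tails, Minimax rate, Model misspecification.

## 1 Introduction

Inference on a single coefficient in a sparse regression usually proceeds by correcting the bias of the Lasso along a projection direction. Zhang and Zhang (2014) and van de Geer et al. (2014) obtained this direction from a nodewise Lasso. Javanmard and Montanari (2014) used a convex program, which removed the need for a sparse precision matrix. Yi and Zhang (2022) refined this approach into the bias reducing projection (BRP) estimator. Their Theorem 1 gives asymptotic normality when $s\log p=o(\sqrt n)$, a rate that cannot be improved in general (Cai and Guo, 2017). That theorem concerns a linear model with a sub-gaussian design and independent, homoscedastic, sub-gaussian errors. It also requires a gap between strong and weak signals and a Lyapunov condition on the computed direction.

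Several lines of work weaken such assumptions. Bühlmann and van de Geer (2015) allowed a misspecified model, with sparsity conditions on both the coefficients and the nodewise regression. Cross-fitting (Chernozhukov et al., 2018) likewise requires both regressions to be estimated consistently. In Gaussian linear models, only one of the two needs sparsity $o(\sqrt n/\log p)$; see Javanmard and Montanari (2018), Bellec and Zhang (2022) and Bradic et al. (2022). Bradic et al. (2019) obtained related results under approximate sparsity. Shah and Bühlmann (2023) allowed one regression to be arbitrary if the other is a correctly specified sparse model.

For heavy tails, the closest result is due to Voltarelli and Oliveira (2026). Their eigenvalue conditions are weaker than ours. However, they need more than four moments, and their sparsity condition loses a power of $n$ that depends on the available moments. They also restrict the $l_1$ norm of a column of the precision matrix. To accommodate a small approximation error, they require this column to be sparse.

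To our knowledge, no earlier result covers a sparse best linear predictor with a nonlinear conditional mean and an unstructured precision matrix, even for sub-gaussian data. We show that the coverage of the BRP interval can tend to zero in this setting. We then propose a sequentially balanced projection (SBP) estimator, which needs neither a signal gap nor a condition on the computed direction. It is asymptotically normal under the following conditions on $s\log p$, each of which is sharp.

| | $2<q<4$ | $q\ge4$ |
|---|---|---|
| Arbitrary conditional mean | $o(n^{(2q-4)/(3q-4)})$ | $o(\sqrt n)$ |
| Linear conditional mean | $o(\sqrt n)$ | $o(\sqrt n)$ |

The construction uses known tools. The update is the exponentiated gradient method of Kivinen and Warmuth (1997), with averaging as in Nemirovski et al. (2009) and truncated gradients as in Nazin et al. (2019). No-regret algorithms have been used to enforce many moment conditions in multicalibration (Haghtalab et al., 2023), and sequential debiasing weights appear in Deshpande et al. (2018). Our lower bound adds a rare group of high-leverage observations to the hidden-support argument of Ren et al. (2015) and Cai and Guo (2017).

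Section 2 motivates and defines the direction. Section 3 contains the main theorem, and Section 4 treats dense coefficient vectors. Section 5 gives the lower bounds. Concluding comments are in Section 6 and proofs in Section 7.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|Z\|_{L_t}=(E|Z|^t)^{1/t}$, and $e_j$ for the $j$th basis vector. The clipping map $\psi_M(z)=\max\{-M,\min(z,M)\}$ acts coordinatewise on vectors. Constants $c,C>0$ depend only on fixed quantities, and never on the tuning parameters $M$ and $K$ below. Limits are taken as $n,p\to\infty$. The distribution may change with $n$, so the conclusions are uniform over the stated classes.

## 2 Projection-based estimator

We observe i.i.d. copies $(x_i,y_i)$, $i\le n$, of $(x,y)\in\mathbb R^p\times\mathbb R$. Define

$$\Sigma=E(xx^\top),\qquad \beta=\Sigma^{-1}E(xy),\qquad \epsilon=y-x^\top\beta. \tag{1}$$

Then $E(x\epsilon)=0$, but $E(\epsilon\mid x)$ need not vanish. The target is $\theta=a^\top\beta$ for a unit vector $a$, such as $a=e_j$. Except in Section 4, $s\ge1$ is an upper bound on $\|\beta\|_0$.

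**Assumption 1.** *There are constants $\kappa,\phi>0$ and $q,r>2$ with $1/q+1/r<1/2$ such that $\lambda_{\min}(\Sigma)\ge\phi$, $\|\epsilon\|_{L_r}\le\kappa$, and $\|u^\top x\|_{L_q}\le\kappa\|u\|$ for all $u$.*

**Assumption 2.** *For all $u$, $E\{\epsilon^2(u^\top x)^2\}\ge\phi\|u\|^2$.*

The relation between $q$ and $r$ gives $\epsilon\,u^\top x$ more than two moments, whatever the dependence between $x$ and $\epsilon$. Assumption 2 prevents a degenerate limit. In the model of Yi and Zhang (2022) with i.i.d. errors, both assumptions hold for every admissible $(q,r)$. Set

$$\bar q=\min(q,4),\qquad \zeta=\frac{2\bar q-4}{3\bar q-4},\qquad \tau=\frac{s\log p}{n}.$$

### 2.1 Motivation

Let $Y$ be the response vector and $\mathbf X=(X_1,\dots,X_p)$ the design matrix. The BRP estimator of $\beta_1$ is $\tilde\beta_1=v^\top(Y-\mathbf X_{-1}\hat\beta_{-1})/n$, with standard error $\hat\sigma\|v\|/n$. Here $\hat\beta$ is the Lasso, $\hat\sigma^2=\|Y-\mathbf X\hat\beta\|^2/n$, and $v$ solves

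$$\min_v\ \frac{\|v\|^2}{n}+\sum_{l=1}^2\frac{C_ln}{\log p}\|n^{-1}\mathbf X_{\mathcal A_l}^\top v\|_\infty^2\quad\text{s.t.}\quad v^\top X_1=n. \tag{2}$$

The sets $\mathcal A_1,\mathcal A_2$ form a data-dependent partition of $\{2,\dots,p\}$. The weight $v_i$ depends nonlinearly on $x_i$, so $E(x\epsilon)=0$ does not center $\sum_iv_i\epsilon_i$. The resulting bias can be large.

**Proposition 1.** Let $d<p$ satisfy $d/\sqrt n\to\infty$ and $d\log^3p=o(n)$. Let $\alpha\in\mathbb R^{p-1}$ have $d$ entries equal to $d^{-1/2}$ and the others zero. For independent $B\sim\mathrm{Bernoulli}(1/2)$, $z\sim N(0,I_{p-1})$ and $u\sim N(0,1)$, put

$$x_{-1}=\sqrt2Bz,\qquad x_1=u+\alpha^\top x_{-1},\qquad y=(2B-1)u.$$

Then $\beta=0$, the data are sub-gaussian, and Assumptions 1–2 hold. Suppose that the Lasso penalty is a sufficiently large multiple of $\sqrt{\log p/n}$. For any fixed $C_1,C_2>0$ and any partition, $P\{\tilde\beta_1\le-d/(5n)\}\to1$, and the coverage of the BRP interval tends to zero.

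This is a high-dimensional counterpart of the bias of least squares under misspecification studied by Chang et al. (2023). To avoid it, we learn the direction on one half of the sample and use it on the other. The direction must then balance the covariates for a new observation, even though $\Sigma^{-1}a$ may not be consistently estimable.

### 2.2 A sequential projection direction

Assume $n=2N$, discarding one observation if necessary. For tuning parameters $M,K\ge1$, let

$$V=M^{2-\bar q/2},\qquad \eta=\frac1V\sqrt{\frac{\log p}{n}},\qquad R=\frac1{KV}\sqrt{\frac n{\log p}},\qquad H=\frac2\phi. \tag{3}$$

Starting from $G_0=0\in\mathbb R^p$, compute for $t=1,\dots,N$

$$w_{t,k}=\frac{R\sinh(\eta G_{t-1,k})}{\sum_{l=1}^p\cosh(\eta G_{t-1,l})},\qquad h_t=\frac{w_t}{\max(1,\|w_t\|/H)},\qquad G_t=G_{t-1}+\psi_{1/\eta}(z_t), \tag{4}$$

where

$$z_t=a-x_t\psi_M(x_t^\top h_t). \tag{5}$$

The vector $G_t$ records the accumulated imbalance, and the next iterate concentrates on the coordinates where it is largest. The pass costs $O(np)$ operations. By construction, $\|h_t\|\le H$ and $\|h_t\|_1\le R$.

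With $\bar h=N^{-1}\sum_th_t$, define the linear and clipped directions

$$v_L(x)=x^\top\bar h,\qquad v_C(x)=\frac1N\sum_{t=1}^N\psi_M(x^\top h_t).$$

## 3 Methodology

### 3.1 Population balance

Write $E_*$ for expectation over a new observation, given the first half of the sample. Let $h^R$ minimize $h^\top\Sigma h-2a^\top h$ over $\|h\|_1\le R$. Throughout, $M_0$ is a sufficiently large constant depending only on $(q,r,\kappa,\phi)$.

**Proposition 2.** Under Assumption 1 and for $M\ge M_0$, with probability at least $1-2/p$,

$$\|a-E_*\{xv_C(x)\}\|_\infty\le C/R,\qquad \|\bar h-h^R\|^2\le C(K^{-1}+M^{2-\bar q}).$$

**Remark 1.** For $q\ge4$, one may take $M=\infty$ and $K=V=1$. Then $\|a-\Sigma\bar h\|_\infty\le C\sqrt{\log p/n}$. This is the constraint of Javanmard and Montanari (2014) with the unknown $\Sigma$ in place of the sample covariance matrix. No sparsity is involved.

### 3.2 Sequentially balanced projection (SBP) estimator

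Let $\mathbb P_1$ and $\mathbb P_2$ denote averages over the two halves. Following the idea of self-normalized penalty loadings (Belloni et al., 2012; Voltarelli and Oliveira, 2026), set

$$\hat\beta\in\operatorname*{argmin}_b\Big\{\tfrac12\mathbb P_1(y-x^\top b)^2+\lambda\|b\|_\ell\Big\},\qquad \|b\|_\ell=\sum_k\ell_k|b_k|. \tag{6}$$

Here $\ell_k=1+(\mathbb P_1|x_k|^q)^{1/q}$ and $\lambda=A\sqrt{\log p/n}$, with $A$ a sufficiently large constant. For $v=v_L$ or $v=v_C$, define

$$\hat\theta=a^\top\hat\beta+\mathbb P_2\{v(x)(y-x^\top\hat\beta)\},\qquad \hat\omega^2=\mathbb P_2\{v(x)^2(y-x^\top\hat\beta)^2\}. \tag{7}$$

**Proposition 3.** Under Assumption 1, if $\tau\to0$ and $M\ge M_0$, then $\hat\theta-\theta=\mathbb P_2\{v(x)\epsilon\}+O_p(\rho)$, where

$$\rho=\begin{cases}KV\tau+M^{2-\bar q}\sqrt\tau,& v=v_L,\\ KV\tau,& v=v_C.\end{cases} \tag{8}$$

The leading term is always centered for $v_L$. For $v_C$, it is centered when $E(\epsilon\mid x)=0$. This leads to the main result.

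**Theorem 1.** Suppose Assumptions 1–2 hold, and let $a=e_j$ and $K=1$. Consider either of the following cases.

1. $s\log p=o(n^\zeta)$, with $v=v_L$ and $M=n^{1/(3\bar q-4)}$.
2. $E(\epsilon\mid x)=0$ and $s\log p=o(\sqrt n)$, with $v=v_C$ and $M=M_0$.

Then $P(c\le\hat\omega\le C)\to1$ and

$$\frac{\sqrt N(\hat\theta-\theta)}{\hat\omega}\xrightarrow{d}N(0,1).$$

The same holds for any unit vector $a$ with $\|a\|_1=o(R)$.

Thus the Wald interval with standard error $\hat\omega/\sqrt N$ has asymptotically exact coverage. Since $\zeta=1/2$ for $q\ge4$, case 1 covers the entire sparsity range of Yi and Zhang (2022). The tuning uses the constants in Assumptions 1–2, but not $s$.

### 3.3 Cross-fitted SBP estimator

The loss from evaluating on half of the sample can be removed. Compute (7) a second time with the halves exchanged. Let $\check\theta$ and $\check\omega^2$ be the averages of the two values of $\hat\theta$ and $\hat\omega^2$.

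**Theorem 2.** In case 1 of Theorem 1, let $K\to\infty$; in case 2, let $K,M\to\infty$. Suppose the growth is slow enough that $\sqrt n\rho\to0$. For $a=e_j$, or more generally $\|a\|_1=o(R)$,

$$\sqrt n(\check\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n(x_i^\top h^R)\epsilon_i+o_p(1).$$

Moreover, $\check\omega^2-E\{(x^\top h^R)^2\epsilon^2\}\xrightarrow{p}0$ and $\sqrt n(\check\theta-\theta)/\check\omega\xrightarrow{d}N(0,1)$.

Suitable choices are $K=(n^\zeta/(s\log p))^{1/2}$ in case 1 and $K=M=(\sqrt n/(s\log p))^{1/3}$ in case 2. If $\|\Sigma^{-1}a\|_1\le R$, then $h^R=\Sigma^{-1}a$ and the variance is the classical sandwich variance.

**Remark 2.** In the model of Yi and Zhang (2022), the cross-fitted interval with $q\ge4$ is asymptotically no longer than the BRP interval. Its variance is $\sigma^2(h^R)^\top\Sigma h^R$, where $\sigma^2=E\epsilon^2$. The proof of their Theorem 1 shows that the BRP direction satisfies $\|e_j-\mathbf X^\top v/n\|_\infty=O_p(\sqrt{\log p/n})$. Since $R\sqrt{\log p/n}=1/K\to0$,

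$$\frac{\|v\|^2}n\ge\frac{2v^\top\mathbf Xh^R-\|\mathbf Xh^R\|^2}n=2h^R_j-(h^R)^\top\Sigma h^R+o_p(1).$$

Optimality of $h^R$ gives $h_j^R\ge(h^R)^\top\Sigma h^R$, which proves the claim.

## 4 Inference when the coefficients may be dense

When $q>4$, it suffices that either $\beta$ or $\Sigma^{-1}e_j$ is sparse, and the procedure need not know which. Both vectors have the form $b^*=\Sigma^{-1}E\xi$, with $\xi=xy$ and $\xi=e_j$ respectively. Split the sample into three parts of size $N=\lfloor n/3\rfloor$, with averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Put $\mu=\sqrt{\log p/n}$. For each of the two choices of $\xi$, proceed as follows.

1. Let $b_0$ minimize $\frac12\mathbb P_1(x^\top b)^2-b^\top\mathbb P_1\xi+\lambda\|b\|_\ell$ over $\|b\|\le1/\phi$.
2. For each $R\in\{2^{-l}/\mu:0\le l\le\lceil\log_2n\rceil\}$, run (4) on the second part with $\eta=\mu$, $H=2\kappa^2/\phi^2$ and $z_t=\xi_t-x_tx_t^\top(b_0+h_t)$.
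3. Choose the smallest $R$ with $\|G_N\|_\infty\le A'N\mu$, where $A'$ is a sufficiently large constant. If there is none, choose the largest $R$. Return $b_0+\bar h$.

Call the outputs $\hat b$ for $\xi=xy$ and $\hat h$ for $\xi=e_j$. Put $U=(x^\top\hat h)(y-x^\top\hat b)$, and let $\hat\omega_U^2$ be its sample variance on the third part.

**Theorem 3.** Suppose Assumption 1 holds with $q>4$. Assume also that $p\ge n$, $\|\beta\|\le1/\phi$ and $\operatorname{var}(y\mid x)\ge\phi$. If $\min(\|\beta\|_0,\|\Sigma^{-1}e_j\|_0)\le s$ for some $s\ge1$ with $s\log p=o(\sqrt n)$, then

$$\frac{\sqrt N(\hat b_j+\mathbb P_3U-\beta_j)}{\hat\omega_U}\xrightarrow{d}N(0,1).$$

## 5 Necessity of the sparsity conditions

Fix $(q,r)$, a sufficiently large $\kappa$, and $\phi\le1/16$. Let $\mathcal P$ consist of the laws satisfying Assumptions 1–2 with $\|\beta\|_0\le s$. Let $\mathcal P_0$ be the subclass with $E(\epsilon\mid x)=0$.

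**Theorem 4.** Suppose $2\le s\le p^\gamma$ for a fixed $\gamma<1/2$, and $\tau\le1$.

1. There is $c>0$ such that
$$\liminf_n\ \inf_T\ \sup_{P\in\mathcal P}P\big(|T-\beta_1|\ge c\tau^{3/2-2/\bar q}\big)\ge\tfrac12.$$
2. If statistics $T$ and $S>0$ satisfy $\sqrt n(T-\beta_1)/S\xrightarrow{d}N(0,1)$ and $P(S\le C)\to1$ uniformly over $\mathcal P$, then $s\log p=o(n^\zeta)$.

For $\mathcal P_0$, both statements hold with $\tau$ in place of $\tau^{3/2-2/\bar q}$ and $1/2$ in place of $\zeta$.

The lower bound of order $\tau$ is known from Cai and Guo (2017). The larger bound for $q<4$ is the new part, and it holds even with sub-gaussian errors. For example, the threshold for $q=3$ is $n^{2/5}$.

**Corollary 1.** If also $\tau\to0$, the minimax rate in probability for estimating $\beta_1$ is $n^{-1/2}+\tau^{3/2-2/\bar q}$ over $\mathcal P$, and $n^{-1/2}+\tau$ over $\mathcal P_0$.

## 6 Concluding remark

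Balancing the covariates in the population extends projection-based inference beyond the sub-gaussian linear model.

- With four design moments, misspecification costs nothing in the sparsity condition or the minimax rate.
- With a linear conditional mean, the same is true for any $q>2$.
- With misspecification and fewer than four design moments, there is an unavoidable cost, and the SBP estimator attains the best possible rate.

The procedure requires bounds on the moment and eigenvalue constants. Adaptation to an unknown $q<4$ and finite-sample performance are not studied here.

## 7 Technical details

### 7.1 Concentration inequalities

In this subsection $n/4\le N\le n$, $\mathbb P_N$ is an average over $N$ observations, and $\hat\Sigma=\mathbb P_Nxx^\top$. The first lemma combines arguments of de la Peña et al. (2004) and Bercu and Touati (2008).

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be i.i.d. and centered, with finite variance. Put $S=\sum_iZ_i$ and $D=N+\sum_iZ_i^2+NEZ_1^2$. Then $P(S^2>4tD)\le(1+2EZ_1^2)^{1/4}e^{-t}$.*

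*Proof.* The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives $E\exp\{uS-u^2(D-N)/2\}\le1$ for every real $u$. Integrating over $u\sim N(0,1/N)$ yields $E\{(N/D)^{1/2}e^{S^2/(2D)}\}\le1$. By Cauchy–Schwarz and Jensen, $Ee^{S^2/(4D)}\le(ED/N)^{1/4}$. Apply Markov's inequality. ♢

The next lemma follows Lecué and Mendelson (2017) and Oliveira (2016).

**Lemma 2.** *Under Assumption 1 and $\log p=o(n)$, with probability tending to one,*

$$\|u\|^2\le C\Big\{u^\top\hat\Sigma u+\frac{\log p}n\Big(\sum_k\hat\Sigma_{kk}^{1/2}|u_k|\Big)^2\Big\}\quad\text{for all }u.$$

*Proof.* For a unit vector $u$, let $D_u=\{x:(u^\top x)^2\ge\phi/2\}$. Hölder's inequality gives $\phi\le\phi/2+\kappa^2P(D_u)^{1-2/q}$. Hence $P(D_u)\ge2c_0$ for a constant $c_0>0$.

Let $m=\lfloor c_0^2N/(64\log p)\rfloor$. For $m$-sparse $u$, the set $D_u$ is a union of two half-spaces involving at most $m$ coordinates. By Sauer's lemma, these sets have shatter coefficient

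$$\mathcal S\le p^m\{eN/(m+1)\}^{2(m+1)}\le\exp\{Nc_0^2/64+o(N)\}.$$

The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation greater than $c_0$ by $8\mathcal Se^{-Nc_0^2/32}$ (Devroye et al., 1996, Theorem 12.5). Therefore, with probability tending to one, $u^\top\hat\Sigma u\ge(c_0\phi/2)\|u\|^2$ for all $m$-sparse $u$.

On this event, take any $u\ne0$ and put $L=\sum_k\hat\Sigma_{kk}^{1/2}|u_k|$. Let $\tilde u$ be the average of $m$ independent vectors, each equal to $L\operatorname{sign}(u_k)\hat\Sigma_{kk}^{-1/2}e_k$ with probability $\hat\Sigma_{kk}^{1/2}|u_k|/L$. Then $\tilde u$ is $m$-sparse with mean $u$. Taking expectations over this sampling,

$$(c_0\phi/2)\|u\|^2\le E(\tilde u^\top\hat\Sigma\tilde u)\le u^\top\hat\Sigma u+L^2/m.\qquad ♢$$

**Lemma 3.** *Suppose Assumption 1 holds, $\|b^*\|_0\le s$ and $\tau\to0$. Let $\xi$ and $e$ be functions of $(x,y)$ with $\xi-xx^\top b^*=xe-E(xe)$. Assume $\|e\|_{L_{r'}}\le C$ for a fixed $r'$ with $1/q+1/r'<1/2$. Let $b^*+\Delta$ minimize $\frac12b^\top\hat\Sigma b-b^\top\mathbb P_N\xi+\lambda\|b\|_\ell$ over a set containing $b^*$. If $A$ is large enough, then*

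$$\|\Delta\|=O_p(\sqrt\tau),\qquad\|\Delta\|_1=O_p\big(s\sqrt{\log p/n}\big).$$

*Proof.* Define $r_0<r'$ by $1/q+1/r_0=1/2$. The weak law of large numbers gives $\mathbb P_N|e|^{r_0}\le C$ with probability tending to one. On that event, Hölder's inequality gives $\mathbb P_N(x_k^2e^2)\le C\ell_k^2$ for all $k$.

Apply Lemma 1 to $x_ke-E(x_ke)$ with $t=2\log p$, and take a union bound. For large $A$, with probability tending to one, $|(\mathbb P_N\xi-\hat\Sigma b^*)_k|\le\lambda\ell_k/2$ for all $k$.

Let $S$ be the support of $b^*$ and $\hat s=\sum_{k\in S}\ell_k^2$. Since $E\ell_k^2\le(1+\kappa)^2$, we have $\hat s=O_p(s)$. Comparing the objective at $b^*+\Delta$ and $b^*$ gives

$$\Delta^\top\hat\Sigma\Delta+\lambda\|\Delta\|_\ell\le4\lambda\|\Delta_S\|_\ell\le4\lambda\sqrt{\hat s}\,\|\Delta\|.$$

As $\hat\Sigma_{kk}^{1/2}\le\ell_k$, Lemma 2 implies

$$\|\Delta\|^2\le C\lambda\sqrt{\hat s}\,\|\Delta\|+C\hat s(\log p/n)\|\Delta\|^2.$$

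The last coefficient is $o_p(1)$, which proves the first bound. The second follows from $\|\Delta\|_1\le\|\Delta\|_\ell\le4\sqrt{\hat s}\|\Delta\|$. ♢

**Lemma 4.** *Run (4) with any $R>0$, $\eta=V^{-1}\sqrt{\log p/n}$, and any adapted sequence $z_t$. Write $E_{t-1}$ for conditional expectation given the past, $m_t=E_{t-1}z_t$ and $\bar m=N^{-1}\sum_tm_t$. If $E_{t-1}z_{t,k}^2\le CV^2$ for all $t,k$, then with probability at least $1-2/p$,*

$$\Big\|\frac{G_N}N-\bar m\Big\|_\infty\le CV\sqrt{\frac{\log p}n},\qquad \|\bar m\|_\infty\le\frac1{RN}\sum_{t=1}^Nw_t^\top m_t+CV\sqrt{\frac{\log p}n}.$$

*Proof.* Let $\mathcal E=\{\pm e_1,\dots,\pm e_p\}$. We have $|z-\psi_{1/\eta}(z)|\le\eta z^2$ for all $z$, and $e^z\le1+z+z^2$ for $|z|\le1$. Thus, for $u\in\mathcal E$,

$$E_{t-1}\exp\{\eta u^\top\psi_{1/\eta}(z_t)\}\le1+\eta u^\top m_t+\delta,\qquad\delta=C\log p/n. \tag{9}$$

It follows that $\exp\{\eta u^\top(G_t-\sum_{i\le t}m_i)-t\delta\}$ is a supermartingale starting at one. Markov's inequality and a union bound over $\mathcal E$ give, with probability at least $1-1/p$,

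$$\eta\|G_N-N\bar m\|_\infty\le N\delta+\log(2p^2).$$

Next let $W_t=\sum_{u\in\mathcal E}\exp(\eta u^\top G_t)$. By (9) and the definition of $w_t$,

$$E_{t-1}W_t\le W_{t-1}\exp(\eta w_t^\top m_t/R+\delta).$$

Since $W_0=2p$, a second supermartingale bound gives, with probability at least $1-1/p$,

$$\eta\|G_N\|_\infty\le\log W_N\le\frac\eta R\sum_tw_t^\top m_t+N\delta+\log(2p^2).$$

Divide the two bounds by $N\eta$ and use the triangle inequality. ♢

### 7.2 Technical details in Section 2

*Proof of Proposition 1.* Direct calculation gives $E(xy)=0$ and

$$h^\top\Sigma h=h_1^2+\|h_1\alpha+h_{-1}\|^2\ge\|h\|^2/4,\qquad E\{y^2(h^\top x)^2\}=h^\top\Sigma h+2h_1^2.$$

The variables are sub-gaussian, so the assumptions hold. By Bernstein's inequality, $\|\mathbf X^\top Y/n\|_\infty\le C\sqrt{\log p/n}$ with probability tending to one. Hence $P(\hat\beta=0)\to1$ and $\hat\sigma\xrightarrow{p}1$.

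Write $Z=\mathbf X_{-1}$ and $J(g)=\log p\sum_l\|g_{\mathcal A_l}\|_1^2/C_l$. Let $\hat\alpha$ minimize $\|X_1-Zg\|^2+J(g)$, and put $f=X_1-Z\hat\alpha$. Let $F(v)$ be $n$ times the objective in (2). The optimality conditions for $\hat\alpha$ give

$$F(f)=\|f\|^2+J(\hat\alpha)=f^\top X_1\le\|X_1\|^2.$$

By Hölder and Cauchy–Schwarz, every $v$ satisfies $v^\top X_1=v^\top f+(Z^\top v)^\top\hat\alpha\le\{F(v)F(f)\}^{1/2}$, with equality at $v=f$. Since $F$ is strictly convex, the solution of (2) is $nf/(f^\top X_1)$.

Let $U=(u_1,\dots,u_n)^\top$ and $\delta=\hat\alpha-\alpha$. The rows of $Z$ vanish when $B_i=0$, so $Z^\top Y=Z^\top U$. Consequently

$$f^\top Y=U^\top Y-U^\top Z\delta,\qquad U^\top Y=O_p(\sqrt n).$$

Let $S$ be the support of $\alpha$, $\Pi$ the projection onto the columns of $Z_S$, and $\tilde\alpha$ the least squares coefficient of $X_1$ on these columns. Comparing $\hat\alpha$ with $\tilde\alpha$ gives

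$$2U^\top Z\delta\ge\|\Pi U\|^2+\{\|Z\delta\|^2+J(\hat\alpha)-J(\alpha)\}-\{J(\tilde\alpha)-J(\alpha)\}. \tag{10}$$

With probability tending to one, all columns of $Z$ have norm at most $C\sqrt n$. Lemma 2 then gives

$$n\|g\|^2\le C(\|Zg\|^2+\|g\|_1^2\log p)\quad\text{for all }g. \tag{11}$$

In particular, $Z_S$ has full rank, $\|\Pi U\|^2=d+o_p(d)$ and $\|\tilde\alpha-\alpha\|=O_p(\sqrt{d/n})$. For every partition, and every $g$ supported on $S$ with $\|g-\alpha\|\le1$,

$$|J(g)-J(\alpha)|\le Cd\log p\,\|g-\alpha\|.$$

The last bracket in (10) is therefore $o_p(d)$.

If the first bracket is negative, then $\|Z\delta\|^2+J(\hat\alpha)\le Cd\log p$. This implies $\|\delta\|_1^2\le Cd$, and (11) gives $\|\delta\|^2\le Cd\log p/n$. Hence

$$J(\hat\alpha)\ge J(\hat\alpha_S)\ge J(\alpha)-Cd\sqrt{d\log^3p/n}.$$

In either case the first bracket is at least $-o(d)$. We conclude that $f^\top Y\le-d/2+o_p(d)$.

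Finally, $\|f\|^2\le f^\top X_1\le(2+o_p(1))n$. This gives the bound on $\tilde\beta_1=f^\top Y/(f^\top X_1)$. It also shows that the studentized statistic $f^\top Y/(\hat\sigma\|f\|)$ tends to $-\infty$ in probability. ♢

### 7.3 Technical details in Section 3

We first record three consequences of Hölder's inequality. For $\|h\|\le H$ and any $u$,

$$E\big|(u^\top x)\{x^\top h-\psi_M(x^\top h)\}\big|\le CM^{2-\bar q}\|u\|\|h\|, \tag{12}$$

$$E\{(u^\top x)^2\psi_M(x^\top h)^2\}\le CV^2\|u\|^2, \tag{13}$$

$$\|\{x^\top h-\psi_M(x^\top h)\}\epsilon\|_{L_2}\le CM^{-\nu}, \tag{14}$$

where $\nu=q(1/2-1/r)-1>0$. They use, respectively,

$$|z-\psi_M(z)|\le M^{2-\bar q}|z|^{\bar q-1},\qquad \psi_M(z)^2\le M^{4-\bar q}|z|^{\bar q-2},\qquad |z-\psi_M(z)|\le M^{-\nu}|z|^{1+\nu}.$$

*Proof of Proposition 2.* Put $m(h)=a-E\{x\psi_M(x^\top h)\}$, so that $m_t=m(h_t)$. By (13), Lemma 4 applies to (5). With probability at least $1-2/p$,

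$$R\|\bar m\|_\infty\le N^{-1}\sum_tw_t^\top m_t+C/K. \tag{15}$$

For $M\ge M_0$, (12) gives $h_t^\top m_t\le\|h_t\|-\phi\|h_t\|^2/2$. This is at most $1/(2\phi)$, and it is nonpositive when $\|h_t\|=H$. Either $w_t=h_t$, or $\|h_t\|=H$ and $w_t$ is a larger positive multiple of $h_t$. In both cases,

$$w_t^\top m_t\le h_t^\top m_t\le1/(2\phi). \tag{16}$$

Since $\bar m=a-E_*(xv_C)$, the first assertion follows.

For the second, combine $(h^R)^\top\bar m\le R\|\bar m\|_\infty$ with (15) and (16) to obtain

$$N^{-1}\sum_t(h^R-h_t)^\top m_t\le C/K.$$

Optimality of $h^R$ means that $(h^R-h)^\top(a-\Sigma h^R)\ge0$ whenever $\|h\|_1\le R$. Taking $h=0$ shows that $\|h^R\|\le1/\phi$. Taking $h=h_t$ and using (12) shows that

$$(h^R-h_t)^\top m_t\ge\phi\|h^R-h_t\|^2-CM^{2-\bar q}.$$

Average over $t$ and apply Jensen's inequality. ♢

*Proof of Proposition 3.* Lemma 3, with $\xi=xy$ and $e=\epsilon$, applies to $\Delta=\hat\beta-\beta$. We have

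$$\hat\theta-\theta-\mathbb P_2(v\epsilon)=\{a-E_*(xv_C)\}^\top\Delta-(\mathbb P_2-E_*)(v_Cx^\top\Delta)-\mathbb P_2\{(v-v_C)x^\top\Delta\}.$$

By Proposition 2, the first term is $O_p(\|\Delta\|_1/R)=O_p(KV\tau)$. Condition on the first half and average (12) and (13) over the iterates. Jensen's and Markov's inequalities give

$$E_*(v_Cx^\top\Delta)^2=O_p(V^2\tau),\qquad \mathbb P_2|(v_L-v_C)x^\top\Delta|=O_p(M^{2-\bar q}\sqrt\tau). \tag{17}$$

The second term is thus $O_p(V\sqrt{\tau/n})$, which is $O_p(V\tau)$ because $n\tau\ge1$. The third term vanishes for $v=v_C$ and is bounded by (17) for $v=v_L$. ♢

*Proof of Theorem 1.* In case 1, $\sqrt n\rho=\delta+\sqrt\delta$ with $\delta=s\log p/n^\zeta$. In case 2, $\sqrt n\rho=O(s\log p/\sqrt n)$. Thus $\sqrt n\rho\to0$. The rest of the proof applies to any $K\ge1$ and $M\ge M_0$ with this property. Note that $1/R\le\sqrt n\rho$, so $a=e_j$ satisfies $\|a\|_1=o(R)$.

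By Proposition 2 and (12), with probability tending to one,

$$a^\top\Sigma\bar h\ge1-C\|a\|_1/R-CM^{2-\bar q}\ge1/2.$$

As $\|\Sigma\|\le\kappa^2$, we get $\|\bar h\|\ge1/(2\kappa^2)$. Put $\omega^2=E_*(v^2\epsilon^2)$. Assumption 2 and (14) give $\omega\ge\sqrt\phi\|\bar h\|-CM^{-\nu}\ge c$, provided $M_0$ is large enough.

Given the first half, the variables $v(x_i)\epsilon_i$ in the second half are i.i.d. and centered. Their $L_t$ norms are at most $\kappa^2H$, where $t=(1/q+1/r)^{-1}>2$. Lyapunov's theorem and the weak law, applied conditionally, give

$$\sqrt N\,\mathbb P_2(v\epsilon)/\omega\xrightarrow{d}N(0,1),\qquad \mathbb P_2(v^2\epsilon^2)-\omega^2\xrightarrow{p}0.$$

By the triangle inequality and (17),

$$\big|\hat\omega-\{\mathbb P_2(v^2\epsilon^2)\}^{1/2}\big|\le\{\mathbb P_2(v_Cx^\top\Delta)^2\}^{1/2}+\sqrt N\,\mathbb P_2|(v-v_C)x^\top\Delta|=O_p(\sqrt n\rho).$$

Hence $\hat\omega-\omega\xrightarrow{p}0$. Proposition 3 and Slutsky's theorem complete the proof. ♢

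*Proof of Theorem 2.* For each assignment of the halves, Proposition 2 gives $\|\bar h-h^R\|=o_p(1)$. By Hölder's inequality and (14), $E_*\{(v-x^\top h^R)^2\epsilon^2\}=o_p(1)$. The variable $(v-x^\top h^R)\epsilon$ is conditionally centered, so its average over the evaluation half is $o_p(n^{-1/2})$. Proposition 3 now gives the expansion.

The preceding proof shows that both variance estimates equal $E\{(x^\top h^R)^2\epsilon^2\}+o_p(1)$, and that this quantity is bounded away from zero. Lyapunov's theorem applies to the full-sample sum. ♢

### 7.4 Technical details in Section 4

*Proof of Theorem 3.* Fix either choice of $\xi$, condition on the first part, and put $d=b^*-b_0$. Then $\|d\|\le2/\phi$, $m_t=\Sigma(d-h_t)$ and $E_{t-1}z_{t,k}^2\le C$. Lemma 4 holds with $V=1$ for all radii simultaneously, except on an event of probability $O(\log n/p)=o(1)$.

We have $h_t^\top m_t\le2\kappa^2\|h_t\|/\phi-\phi\|h_t\|^2$, which is nonpositive when $\|h_t\|=H$. Also $(d-h_t)^\top m_t\ge0$. Arguing as for (16),

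$$w_t^\top m_t\le h_t^\top m_t\le\min(C,d^\top m_t).$$

Lemma 4 therefore yields $\|G_N/N-\bar m\|_\infty\le C\mu$ and

$$\|\bar m\|_\infty\le R^{-1}\min(C,\|d\|_1\|\bar m\|_\infty)+C\mu.$$

For large $A'$, the radius $1/\mu$ passes the test in step 3, as does every grid radius $R\ge2\|d\|_1$. The selected radius is thus at most $\max(\mu,4\|d\|_1)$. The output $b=b_0+\bar h$ satisfies

$$\|\Sigma(b-b^*)\|_\infty\le C\mu,\qquad\|b-b^*\|_1\le5\|d\|_1+\mu,\qquad\|b\|\le C. \tag{18}$$

Lemma 3 gives $\|d\|_1=O_p(s\mu)$ for whichever target is sparse. For the target $\Sigma^{-1}e_j$, apply it with $e=-x^\top\Sigma^{-1}e_j$ and $r'=q$.

Given the first two parts, the bias of $\hat b_j+\mathbb P_3U$ is

$$-(\hat h-\Sigma^{-1}e_j)^\top\Sigma(\hat b-\beta).$$

Use the $l_1$ bound in (18) for the sparse target and the $l_\infty$ bound for the other. The bias is then $O_p(s\mu^2)=o_p(n^{-1/2})$.

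By (18), $|(\Sigma\hat h)_j-1|\le C\mu$, so $\|\hat h\|\ge c$. The conditional variance of $U$ is at least $\phi\,\hat h^\top\Sigma\hat h\ge c$. Its conditional moment of order $\min\{q/2,(1/q+1/r)^{-1}\}>2$ is bounded. Lyapunov's theorem and the weak law finish the proof. ♢

### 7.5 Technical details in Section 5

*Proof of Theorem 4.* Set $\pi=\tau$ for the class $\mathcal P$ with $q<4$, and $\pi=1$ otherwise. Fix $0<c_0\le1/8$ with $6c_0<1-2\gamma$. Put $b_1=\sqrt{c_0\tau}$, $b_2=\sqrt{c_0\tau/\pi}$ and $k=s-1$.

Take independent $B\sim\mathrm{Bernoulli}(\pi)$, $y\sim N(0,1)$, $z_1\sim N(0,1)$ and $\xi\sim N(0,I_{p-1})$. Let $\Lambda=\pi^{-1/q}$ if $B=1$, and $\Lambda=1$ otherwise. For $D\subset\{2,\dots,p\}$ of size $k$, define the law $P_D$ by

$$w=b_1y+b_2Bz_1,\qquad z_{-1}=\xi+wu_D,\qquad x=\Lambda z,\qquad u_D=k^{-1/2}1_D.$$

Define $P_\emptyset$ in the same way with $u_\emptyset=0$. Under $P_\emptyset$, $x$ and $y$ are independent and $\beta=0$.

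*Step 1: the coefficients.* Given $B$, the vector $(y,z)$ is obtained from $(y,z_1,\xi)$ by a linear map within operator distance $\sqrt{2c_0}\le1/2$ of the identity. Its covariance eigenvalues lie in $[1/4,9/4]$. Since $\Lambda\ge1$ and $E\Lambda^q\le2$, the eigenvalues of $\Sigma$ lie in $[1/4,9/2]$, and $\|h^\top x\|_{L_q}\le C\|h\|$.

Under $P_D$, $E(xy)=b_1E(\Lambda)(0,u_D)$. The plane spanned by $e_1$ and $(0,u_D)$ is invariant under $\Sigma$. In this basis, the restriction $\Sigma_0$ has off-diagonal entry $b_2\pi^{1-2/q}$. Therefore $\|\beta\|_0\le s$, $\|\beta\|\le8b_1$, and $\beta_1=-\delta_n$, where

$$\delta_n=\frac{b_1b_2\pi^{1-2/q}E\Lambda}{\det\Sigma_0}\ge c\,\tau\pi^{1/2-2/q}. \tag{19}$$

This value does not depend on $D$. The right side of (19) is the rate claimed for each class.

*Step 2: the errors.* We have $\Lambda\|\beta\|\le8\tau^{1/2-1/q}\le8$. Given $B$, the error $\epsilon=y-\Lambda z^\top\beta$ is therefore centered Gaussian with variance in $[1/4,C]$. Centered jointly Gaussian variables satisfy $E(Z_1^2Z_2^2)\ge EZ_1^2\,EZ_2^2$, so Assumption 2 holds with $\phi=1/16$. All the laws thus belong to $\mathcal P$. When $\pi=1$, they are jointly Gaussian and belong to $\mathcal P_0$.

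*Step 3: indistinguishability.* Let $Q$ be the average of $P_D^{\otimes n}$ over uniformly chosen $D$. Reveal $(B_i,y_i,z_{i1})_{i\le n}$, which has the same law under every hypothesis. This can only increase the total variation distance.

The variable $W=\sum_iw_i^2$ has mean $2c_0n\tau$ and variance at most $Cn\tau$. As $n\tau\to\infty$, with probability tending to one,

$$W\le3c_0n\tau\le6c_0k\log p.$$

Given the revealed variables, the problem is a Gaussian location mixture. Let $D'$ be an independent copy of $D$. On the preceding event, the chi-squared divergence from the null satisfies

$$1+\chi^2=E\exp\Big(\frac Wk|D\cap D'|\Big)\le\Big(1+\frac{kp^{6c_0}}{p-1}\Big)^k\le\exp\Big(\frac{k^2p^{6c_0}}{p-1}\Big)\to1.$$

Here we used that a hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963, Theorem 4). Hence $\mathrm{TV}(Q,P_\emptyset^{\otimes n})\to0$.

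*Step 4: conclusions.* For every estimator $T$,

$$P_\emptyset^{\otimes n}(|T|\ge\delta_n/2)+Q(|T+\delta_n|\ge\delta_n/2)\ge1-o(1).$$

Together with (19), this proves part 1.

For part 2, note that $\sqrt n\,\tau^{3/2-2/\bar q}=(s\log p/n^\zeta)^{3/2-2/\bar q}$. If the asserted sparsity condition fails for either class, then $\sqrt n\delta_n\ge c$ along a subsequence. Uniform asymptotic normality gives $Q(T\le-\delta_n)\to1/2$. Under the null, along that subsequence,

$$\limsup P_\emptyset^{\otimes n}(T\le-\delta_n)\le\Phi(-c/C)<1/2,$$

where $\Phi$ is the standard normal distribution function. This contradicts Step 3. ♢

*Proof of Corollary 1.* Apply Proposition 3 with $K=1$. Over $\mathcal P$, take $v_L$ and $M=\tau^{-1/\bar q}$, so that $\rho=2\tau^{3/2-2/\bar q}$. Over $\mathcal P_0$, take $v_C$ and $M=M_0$, so that $\rho=O(\tau)$. In both cases the leading term is $O_p(n^{-1/2})$.

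Theorem 4 gives the matching lower bounds involving $\tau$. For the term $n^{-1/2}$, compare $\beta=0$ with $\beta=e_1/\sqrt n$ under independent standard Gaussian design and errors. The Kullback–Leibler divergence between the samples is $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. ♢
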